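# An exact semilocal convergence theorem for Newton's method on Gaussian polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semilocal theorems for Newton's method use a scalar majorant to give a sufficient condition for convergence and upper bounds for the error. We consider polynomial systems of fixed degree in $\mathbb R^d$ whose Jacobian at the starting point is $-I$ and whose other coefficients are independent isotropic Gaussian tensors. As $d\to\infty$, the iteration is described exactly by a majorant in which operator norms are replaced by mean squares. The following statements hold with probability exponentially close to one. If this majorant has two positive roots, Newton's method converges quadratically, and the squared error of each iterate approaches the error of the scalar sequence. If it has none, an explicit ball contains no solution, and the iteration leaves any fixed ball by a step that is known in advance. In the convergent case, no algorithm has a smaller limiting error after the same number of rounds of evaluations of $F$ and $F'$, even with $o(d)$ evaluations per round. Convergence in the case of a double root is left open.

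*Keywords:* Newton's method; Semilocal convergence; Majorizing sequences; Random polynomial systems; Average-case optimality

*AMS classification:* 65H10, 65J15, 65Y20, 60B20

## 1. Introduction

Let $\mathbb R^d$ carry the Euclidean norm and let $F:\mathbb R^d\to\mathbb R^d$ be smooth. We consider the equation

$$F(x)=0 \tag{1.1}$$

and the Newton iterates

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n\ge0. \tag{1.2}$$

A semilocal theorem attaches to $F$ and $x_0$ a real function, the majorant. If the majorant has a positive root, then (1.2) converges, and its errors are at most those of Newton's method for the majorant. In Kantorovich's theorem [15] the majorant is quadratic. Huang [14] and Gutiérrez [13] use the cubic

$$a-t+\frac b2t^2+\frac k6t^3. \tag{1.3}$$

Here $a$ and $b$ bound $F'(x_0)^{-1}F(x_0)$ and $F'(x_0)^{-1}F''(x_0)$. The number $k$ is a Lipschitz constant for $F'(x_0)^{-1}F''$, which in [13] is required only at $x_0$. General majorants are treated by Wang [20].

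Gutiérrez compares the quadratic and cubic theorems by the starting points they accept, the regions of existence and uniqueness they give, and their error bounds. Neither is always better, and each is sharp for its own scalar majorant. The comparison leaves the underlying questions open. For a typical system in many unknowns, where does convergence really stop? What is the real error? Could another method do better?

In this paper we answer these questions for the Gaussian systems

$$F(x)=-x+\sum_{j=0}^D\sqrt{c_j}\,W_j\,x^{\otimes j},\qquad x_0=0. \tag{1.4}$$

The $W_j$ are $d\times d^j$ matrices whose entries are all independent $N(0,1/d)$ variables. The degree $D\ge2$ and the numbers $c_j\ge0$ are fixed, with $c_0>0$, $c_1=0$ and $c_D>0$. Thus $F'(0)=-I$. Multiplying $F$ by an invertible matrix does not change (1.2). Put

$$\xi(t)=\sum_{j=0}^Dc_jt^j,\qquad p(t)=\xi(t)-t. \tag{1.5}$$

For $j\ne1$ and any unit vector $u$, we have $c_j=\mathbb E\|F^{(j)}(0)u^j/j!\|^2$. So $p$ is built from data at $x_0$ as (1.3) is, with mean squares in place of norms. Let $\{t_n\}$ be the Newton sequence for $p$ starting at $0$. We prove the following as $d\to\infty$, with exponentially small probability of failure.

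* If $p$ has positive roots $r_1<r_2$, then (1.2) converges to a solution $x^*$, which is unique in an explicit ball. For each $n$,
$$\|x^*-x_n\|^2\longrightarrow r_1-t_n .$$
* If $p$ has no positive root, the corresponding ball contains no solution. At an index computed from $p$, the length of the Newton step tends to infinity with $d$.
* In the first case, $r_1-t_n$ is the least limiting squared error attainable with $n$ rounds of evaluations of $F$ and $F'$. This includes randomized methods, methods with memory, and methods that use $o(d)$ points per round.

The closest earlier work is that of Belga Fedeli, Fyodorov and Ipsen [6]. They computed the mean number of zeros of Gaussian fields like (1.4) with no constant term, so that the origin is itself a solution. Our zero-free region comes from their computation, with the constant term added. They do not study iterative methods. Average-case results for Newton's method as a part of homotopy algorithms go back to Shub and Smale; see [8]. Montanari and Subag [17, 18] study optimization algorithms and hardness for Gaussian equations on a sphere.

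Deterministic limits of high-dimensional iterations are known for message passing [5, 9] and for gradient span methods [7]. Optimality among first-order methods is studied in [10]. These results do not cover (1.2), which inverts a matrix that is correlated with all the preceding iterates. Lower bounds for second-order methods such as [2] concern the worst case and hold up to constants.

Our proof treats the first $n$ iterates as one zero of a larger system and conditions on that zero. The transfer of exponentially unlikely events from a conditioned model to the original one is the planting idea of [1]. The expansion in words in Lemma 2.4 is related to the description of Newton iterates by trees in [12].

## 2. Main results

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cd}$ for some $c>0$ and all large $d$. Constants may depend on $\xi$ and on other fixed parameters, but never on $d$. Matrix norms are operator norms unless stated otherwise.

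Let $H=\bigoplus_{j=0}^D(\mathbb R^d)^{\otimes j}$, and put

$$\phi(x)=\bigoplus_j\sqrt{c_j}\,x^{\otimes j},\qquad W=(W_0,\dots,W_D),\qquad T(x)=W\phi(x).$$

Then $F(x)=T(x)-x$ and

$$\langle\phi(x),\phi(y)\rangle=\xi(\langle x,y\rangle),\qquad \phi'(x)^T\phi'(x)=\xi'(\|x\|^2)I+\xi''(\|x\|^2)xx^T. \tag{2.1}$$

On bounded sets, $\phi$ and its derivatives are bounded uniformly in $d$. Almost surely all the iterates (1.2) are defined, since $\det F'(x_n)$ is a rational function of $W$ that equals $\pm1$ at $W=0$.

The polynomial $p$ is strictly convex on $[0,\infty)$. Its minimum is at the point $m>0$ where $\xi'(m)=1$. Define

$$t_0=0,\qquad t_{n+1}=\mathcal N(t_n),\qquad \mathcal N(t)=t+\frac{p(t)}{1-\xi'(t)}, \tag{2.2}$$

as long as $t_n<m$. Convexity gives $p(t_n)>0$, so the sequence increases. If $p(m)\le0$, it converges to the smallest positive root $r_1$, and we put $\nu=\infty$. If $p(m)>0$, each step has length at least $p(m)$, and we let $\nu$ be the first index with $t_\nu\ge m$.

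We use four known facts. In (B) and (C), $G$ is a $d\times d$ matrix with independent $N(0,1/d)$ entries.

**(A)** *Gaussian concentration* [16]. A function of $W$ that is $L$-Lipschitz in the Frobenius norm deviates from its mean, or from its median, by more than $s$ with probability at most $2e^{-ds^2/(2L^2)}$. If $Y$ is a fixed linear map into $H$ of rank at most $d+1$, then $\|WY\|\le3\|Y\|$ both in expectation and w.o.p., uniformly in $Y$.

**(B)** *Bai and Yin* [4]. For fixed $j$, $\|G^j\|\le j+1+o(1)$ in probability. Consequently, for $v_0<1$ there is $C$ such that, for each $v\in[0,v_0]$, $\|(I-\sqrt v\,G)^{-1}\|\le C$ with probability tending to one.

**(C)** *Dozier and Silverstein* [11]. The empirical eigenvalue distribution of $(I-\sqrt v\,G)^T(I-\sqrt v\,G)$ converges weakly, in probability, to a compactly supported law $\mu_v$. For $\eta>0$, the number $S=S_v(\eta)=\int(\lambda+\eta)^{-1}d\mu_v(\lambda)$ satisfies

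$$\frac1S=\frac1{1+vS}+\eta(1+vS).$$

**(D)** *The Kac–Rice formula* ([3, Ch. 6]; see also the coarea argument in [8, Ch. 13]). Let $E(X,W)\in\mathbb R^N$ be smooth for $X$ in an open set $O\subset\mathbb R^N$, and affine in a finite-dimensional Gaussian vector $W$. Suppose that $E(X,W)$ has a density $\pi_X$ for each $X\in O$. Then, for Borel $\Psi\ge0$,

$$\mathbb E\sum_{X\in O:\,E(X,W)=0}\Psi(X,W)=\int_O\mathbb E\big[\Psi\,|\det\partial_XE|\ \big|\ E(X,W)=0\big]\,\pi_X(0)\,dX .$$

Write $\ell(u)=u-1-\log u\ge0$, with $\ell(0)=\infty$, and $\Lambda_v(\eta)=\int\log(\lambda+\eta)\,d\mu_v(\lambda)$.

**Lemma 2.1.** *As $\eta\downarrow0$, we have $\eta S_v(\eta)\to0$ and*

$$S_v(\eta)\uparrow\begin{cases}1/(1-v),&v<1,\\ \infty,&v\ge1,\end{cases}\qquad \Lambda_v(\eta)\downarrow\Lambda_v(0)=\begin{cases}0,&v\le1,\\ \ell(1/v),&v\ge1.\end{cases}$$

*These two limits are uniform for $v$ in compact subsets of $[0,1)$ and $[0,\infty)$, respectively.*

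**Proof.** Put $u=S/(1+vS)$. The equation in (C) becomes

$$\eta=\frac{(1-vu)^2(1-u)}u,\qquad S=\frac u{1-vu},\qquad 0<u<\min(1,1/v).$$

This determines $u$ continuously in $(v,\eta)$, and $u\uparrow\min(1,1/v)$ as $\eta\downarrow0$. Moreover,

$$\Lambda_v(\eta)=-\log u-vu(1-u),$$

because both sides have derivative $S$ in $\eta$ and equal $\log\eta+o(1)$ at infinity. Together with $\eta S=(1-vu)(1-u)$, these formulas give the limits. Dini's theorem gives uniformity. □

The next estimates hold at all points of a ball simultaneously, so they apply to points that depend on $F$.

**Lemma 2.2.** *Fix $R>0$. There is $K$ such that, for any $\eta,\varepsilon>0$, the following hold w.o.p. for all $\|x\|\le R$, with $v=\xi'(\|x\|^2)$:*

(i) $\|T'(x)\|\le K$ *and* $\|T''(x)\|\le K$;

(ii) $\big|d^{-1}\log\det(F'(x)^TF'(x)+\eta I)-\Lambda_v(\eta)\big|\le\varepsilon$;

(iii) $d^{-1}\log|\det F'(x)|\le\frac12\Lambda_v(0)+\varepsilon$.

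**Proof.** For unit vectors $u_i$, the variable $\langle u_0,W_j(u_1\otimes\dots\otimes u_j)\rangle$ is $N(0,1/d)$. The norm of this multilinear form is at most twice its maximum modulus over a $1/(2D+2)$-net of the sphere. A union bound over at most $C^d$ tuples gives (i).

The function $M\mapsto d^{-1}\log\det(M^TM+\eta I)$ is $\eta^{-1/2}$-Lipschitz in the operator norm and $(\eta d)^{-1/2}$-Lipschitz in the Frobenius norm. By (A), its value at $F'(x)$, for fixed $x$, is within $\varepsilon/3$ of its mean except with probability $2e^{-cd^2}$.

By (2.1), $T'(x)$ has the law of $\sqrt v\,G$ plus a rank-one matrix that is bounded in probability. So (C) shows that the mean tends to $\Lambda_v(\eta)$. The mean depends only on $\|x\|$, and by (A) it is Lipschitz in $\|x\|$ uniformly in $d$. Hence its convergence is uniform. A union bound over a fine net of the ball, with $C^d$ points, and (i) now give (ii).

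Finally, (iii) follows from (ii) with small $\eta$ and Lemma 2.1. □

We shall apply (D) to several systems of the form

$$W\Phi(X)=X,\qquad X\in\mathbb R^{d\times n}, \tag{2.3}$$

with $n$ fixed. Here $\Phi(X):\mathbb R^n\to H$ is a linear map that depends polynomially on $X$. We assume that $\Phi(X)^T\Phi(X)=\Sigma(Q)$, where $Q=X^TX$ and the continuous function $\Sigma$ does not depend on $d$. Let $\Delta(X)$ be the modulus of the Jacobian determinant of $X\mapsto W\Phi(X)-X$.

When $\Sigma(Q)$ is positive definite, let $\mathbb P_X$ be the law of $W$ conditioned on (2.3). Under this law,

$$W=X\Sigma^{-1}\Phi^T+\widetilde W\Pi,\qquad \Pi=I-\Phi\Sigma^{-1}\Phi^T, \tag{2.4}$$

where $\widetilde W$ has the original law of $W$. Put $J(Q)=\sum_i\ell(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Sigma(Q)^{-1}Q$. The function $J$ is lower semicontinuous and nonnegative, and it vanishes only if $\Sigma(Q)=Q$.

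**Lemma 2.3.** *Let $\mathcal K$ be a compact set of positive semidefinite matrices on which $\Sigma$ is positive definite. Let $\kappa$ be continuous on $\mathcal K$, and let $\mathcal B$ be a Borel set of pairs $(X,W)$. The probability that (2.3) has a solution with $Q\in\mathcal K$, $\Delta(X)\le e^{\kappa(Q)d}$ and $(X,W)\in\mathcal B$ is at most*

$$e^{o(d)}\sup_{X:\,Q\in\mathcal K}\ e^{\kappa(Q)d-(d-n-1)J(Q)/2}\ \mathbb P_X\big((X,W)\in\mathcal B\big).$$

**Proof.** We bound the expected number of such solutions by (D), in which

$$\pi_X(0)=\Big(\frac d{2\pi}\Big)^{nd/2}(\det\Sigma)^{-d/2}\exp\Big(-\frac d2\operatorname{tr}\Sigma^{-1}Q\Big).$$

The image of Lebesgue measure under $X\mapsto Q$ is $\pi^{nd/2}\Gamma_n(d/2)^{-1}(\det Q)^{(d-n-1)/2}dQ$, where $\Gamma_n$ is the multivariate gamma function [19, Ch. 2]. By Stirling's formula, the image of $\pi_X(0)\,dX$ therefore has density

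$$e^{nd/2+o(d)}(\det\Sigma)^{-(n+1)/2}\prod_i\lambda_i^{(d-n-1)/2}e^{-d\lambda_i/2}\le e^{o(d)}e^{-(d-n-1)J(Q)/2}$$

on $\mathcal K$. Integration over $\mathcal K$ gives the result. □

The matrix $X=(x_1,\dots,x_n)$ of Newton iterates solves (2.3) when the columns of $\Phi(X)$ are

$$\psi_j=\phi(x_j)+\phi'(x_j)(x_{j+1}-x_j),\qquad 0\le j<n. \tag{2.5}$$

The Jacobian of this system is block triangular, so

$$\Delta(X)=\prod_{j<n}|\det F'(x_j)|. \tag{2.6}$$

Call a deterministic matrix $X$ *ideal* if $X^TX=\bar Q:=(t_{\min(i,j)})_{1\le i,j\le n}$. Any two ideal matrices differ by an orthogonal map of $\mathbb R^d$. The next lemma is therefore uniform in $X$.

**Lemma 2.4.** *Let $1\le n\le\nu$ be finite, let $\Phi$ be given by (2.5), and let $X$ be ideal, with column space $V$. Then $\Sigma(\bar Q)=\bar Q$ is positive definite. Put $M=-F'(x_n)$ and $g=F(x_n)$. Under $\mathbb P_X$ we have $\|g\|^2\to p(t_n)$ in probability, and the following hold.*

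(i) *If $n<\nu$, there is $\beta_n$ such that $\|M^{-1}\|\le\beta_n$ with probability tending to one. The step $h=M^{-1}g$ satisfies $\|P_Vh\|\to0$ and $\|h\|^2\to t_{n+1}-t_n$ in probability. If $p(m)<0$, one can take $\beta_n=C^n$ with $C$ independent of $n$.*

(ii) *If $n=\nu$, then for each $R$ there is $\gamma>0$ such that, with probability tending to one, $\|Mh-g\|\ge\gamma$ for all $\|h\|\le R$.*

**Proof.** The vectors $h_j=x_{j+1}-x_j$, $0\le j<n$, are orthogonal, and $\|h_j\|^2=\delta_j:=t_{j+1}-t_j$. To a word $i_1\dots i_s$ in the letters $0,\dots,n-1$, with $0\le s\le D$, attach the tensor $\sqrt{c_s}\,h_{i_1}\otimes\dots\otimes h_{i_s}$. Different words give orthogonal tensors.

The vector $\phi(x_n)$ is the sum over all words. The vector $\psi_j$ is the sum over the words in the letters $0,\dots,j$ in which $j$ occurs at most once. These sets of words increase with $j$, and (2.2) gives

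$$\|\psi_j\|^2=\xi(t_j)+\xi'(t_j)\delta_j=t_{j+1}.$$

Hence $\Sigma(\bar Q)=\bar Q$, which is positive definite because all $\delta_j>0$. Put $\psi_{-1}=0$ and

$$\chi_j=\psi_j-\psi_{j-1},\qquad \omega=\phi(x_n)-\psi_{n-1}.$$

These vectors are mutually orthogonal, with $\|\chi_j\|^2=\delta_j$ and $\|\omega\|^2=p(t_n)$. The conditioning says that $W\chi_j=h_j$. Thus $W=U+\widetilde W\Pi$, where $U=\sum_jh_j\chi_j^T/\delta_j$ has norm one, and

$$g=\widetilde W\omega,\qquad M=I-U\phi'(x_n)-\widetilde W\Pi\phi'(x_n).$$

In particular, $\|g\|^2\to p(t_n)$.

Put $v=\xi'(t_n)$. For $w\perp V$, the vector $\phi'(x_n)w$ is orthogonal to every word and has squared norm $v\|w\|^2$. So $U\phi'(x_n)$ vanishes on $V^\perp$. Let $A:V\to V$ be its restriction to $V$.

In $\phi'(x_n)h_i$, each word is counted as many times as it contains the letter $i$. Therefore $\langle\chi_j,\phi'(x_n)h_i\rangle$ is $0$ for $j<i$ and $\xi'(t_i)\delta_i$ for $j=i$. In the orthonormal basis $h_i/\|h_i\|$, the matrix $A$ is thus triangular, with diagonal entries $\xi'(t_i)<1$. It follows that $I-A$ is invertible, and

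$$\|(I-A)^{-1}\|\le\frac{(1+\|\phi'(x_n)\|)^{n-1}}{\prod_{i<n}(1-\xi'(t_i))}. \tag{2.7}$$

With respect to $V\oplus V^\perp$, write

$$M=\begin{pmatrix}I-A-G_{11}&-G_{12}\\-G_{21}&N\end{pmatrix},\qquad N=I-G_{22},\qquad g=\begin{pmatrix}g_1\\g_2\end{pmatrix}.$$

By the orthogonality just shown, $G_{12}$ and $G_{22}$ have independent $N(0,v/d)$ entries, and the three objects $G_{12}$, $G_{22}$ and $(G_{21},g_2)$ are independent. The entries of $g_2$ are independent $N(0,p(t_n)/d)$ variables. By (A), all the $G_{ij}$ have norm at most $3\|\phi'(x_n)\|$ w.o.p.

In the rest of this proof, $o(1)$ is meant in probability. Since $n$ is fixed, $G_{11}$ and $g_1$ are $o(1)$. For the same reason,

$$G_{12}Y=o(1) \tag{2.8}$$

whenever $Y$ has a fixed number of columns, is bounded in probability and is independent of $G_{12}$.

(i) Here $v<1$, so $N^{-1}$ is bounded by (B). By (2.8), the Schur complement is

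$$I-A-G_{11}-G_{12}N^{-1}G_{21}=I-A+o(1).$$

Hence $\|M^{-1}\|\le C(1+\|(I-A)^{-1}\|)$ with probability tending to one. If $p(m)<0$, all the $t_i$ lie below $r_1<m$. Then $C$ does not depend on $n$, and (2.7) gives the asserted form of $\beta_n$.

Write $h=(z,w)$. The Schur complement maps $z$ to $g_1+G_{12}N^{-1}g_2=o(1)$. So $z=o(1)$ and $w=N^{-1}g_2+o(1)$. Since $g_2$ is independent of $N$ and $N^{-1}$ is bounded, (C) and Lemma 2.1 give

$$\|w\|^2=\frac{p(t_n)}d\operatorname{tr}(N^TN)^{-1}+o(1)=\frac{p(t_n)}{1-v}+o(1)=t_{n+1}-t_n+o(1).$$

(ii) Here $v\ge1$. Suppose that $h=(z,w)$ has norm at most $R$ and that $Mh-g=(e_1,e_2)$ has norm less than $\gamma$. Then

$$(I-A)z=G_{12}w+e_1+o(1),\qquad Nw=g_2+G_{21}z+e_2. \tag{2.9}$$

All $o(1)$ terms here and below are uniform in $h$. For $0<\eta\le1$ put $Z=(N^TN+\eta I)^{-1}$. The second equation gives

$$w=\eta Zw+ZN^T(g_2+G_{21}z+e_2),\qquad \|ZN^T\|\le\eta^{-1/2}.$$

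The squared Frobenius norm of $\eta G_{12}Z$ is

$$\frac{nv}d\operatorname{tr}(\eta Z)^2+o(1)\le nv\,\eta S_v(\eta)+o(1).$$

Using (2.8) in the first equation of (2.9), we obtain

$$\|z\|\le C\big(R\sqrt{\eta S_v(\eta)}+\gamma\eta^{-1/2}\big)+o(1), \tag{2.10}$$

with $C$ independent of $\eta$ and $\gamma$.

For $\zeta>0$ we have $\|(NN^T+\zeta I)^{-1/2}N\|\le1$. The second equation of (2.9) and the independence of $g_2$ and $N$ then give

$$R\ge\|w\|\ge\sqrt{p(t_n)S_v(\zeta)}-C\zeta^{-1/2}(\|z\|+\gamma)-o(1).$$

By Lemma 2.1, choose $\zeta$ so that the square root exceeds $R+2$. By (2.10), choose first $\eta$ and then $\gamma$ so that the subtracted term is at most $1+o(1)$. With probability tending to one this is a contradiction, so no such $h$ exists. □

We can now describe the true iterates.

**Theorem 2.5.** *Let $F$ be given by (1.4), let $1\le n\le\nu$ be finite, and let $\varepsilon>0$. Then w.o.p.*

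$$|\langle x_i,x_j\rangle-t_{\min(i,j)}|\le\varepsilon\qquad(0\le i,j\le n) \tag{2.11}$$

*and $\big|\|F(x_n)\|^2-p(t_n)\big|\le\varepsilon$. If $n<\nu$, then $\|F'(x_n)^{-1}\|\le2\beta_n$ w.o.p. If $n=\nu$, then for each $R$ we have $\|x_{n+1}-x_n\|>R$ w.o.p.*

**Proof.** Since $x_1=T(0)$ has independent $N(0,c_0/d)$ entries, (2.11) holds for $n=1$. Assume it for some $n$ and every $\varepsilon$. We prove the other assertions for this $n$ and, if $n<\nu$, we prove (2.11) for $n+1$.

For an ideal $\bar X$ with column space $V$, let $\mathcal G(\bar X)$ be the set of $d\times(d+1)$ matrices $(M,g)$ that satisfy the conclusions of Lemma 2.4, with tolerance $\varepsilon$ in each limit. For large $d$, the pair $(-F'(\bar x_n),F(\bar x_n))$ lies in this set with $\mathbb P_{\bar X}$-probability greater than $1/2$.

Now take a deterministic $X$ with $Q=X^TX$ near $\bar Q$. The matrix $\bar X=XQ^{-1/2}\bar Q^{1/2}$ is ideal, has the same column space, and satisfies $\|X-\bar X\|\le C\|Q-\bar Q\|$. By (2.4), under $\mathbb P_X$,

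$$Y:=(-F'(x_n),F(x_n))=Y_0(X)+\widetilde WY_1(X).$$

The deterministic maps $Y_0(X)$ and $Y_1(X)$ have domain $\mathbb R^{d+1}$. For $Q$ near $\bar Q$, they are bounded and Lipschitz in $X$, uniformly in $d$.

Use the same $\widetilde W$ for $X$ and $\bar X$. By (A), the two resulting matrices differ by at most $C\|Q-\bar Q\|$ w.o.p., uniformly in $X$. Also, the distance from $Y_0(\bar X)+\widetilde WY_1(\bar X)$ to $\mathcal G(\bar X)$ is a Lipschitz function of $\widetilde W$ with median zero. Applying (A) again, we find a compact neighbourhood $\mathcal K$ of $\bar Q$ and $c>0$ such that, for large $d$ and all $X$ with $Q\in\mathcal K$,

$$\mathbb P_X\big(\operatorname{dist}(Y,\mathcal G(\bar X))>\varepsilon\big)\le e^{-cd}. \tag{2.12}$$

Shrink $\mathcal K$ so that on it $\Sigma$ is positive definite and $\|x_j\|^2<m$ for $j<n$.

For the true iterates, $Q\in\mathcal K$ w.o.p. by the induction hypothesis. By (2.6) and Lemma 2.2(iii), also $\Delta(X)\le e^{cd/2}$ w.o.p. Apply Lemma 2.3 with $\kappa=c/2$, using (2.12) and $J\ge0$. It shows that w.o.p. the true matrix $Y$ is within $\varepsilon$ of $\mathcal G(\bar X)$.

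It follows that $\|F(x_n)\|^2=p(t_n)+O(\varepsilon)$. If $n<\nu$ and $\varepsilon<1/(2\beta_n)$, a perturbation of size $\varepsilon$ leaves $\|M^{-1}\|\le2\beta_n$ and changes $M^{-1}g$ by $O(\varepsilon)$. So $x_{n+1}-x_n$ has squared norm $t_{n+1}-t_n+O(\varepsilon)$, and its inner products with $x_1,\dots,x_n$ are $O(\varepsilon)$. As $\varepsilon$ is arbitrary, (2.11) holds for $n+1$.

If $n=\nu$, take $\varepsilon<\gamma/(R+1)$. The perturbed equation $Mh=g$ then has no solution of norm at most $R$. □

To describe the region of uniqueness, put

$$\Theta(t)=\ell\big(t/\xi(t)\big)-\Lambda_{\xi'(t)}(0).$$

For $c_0=0$, $-\Theta$ is the exponent found in [6]. On $[0,m]$ the function $\Theta$ is positive except at a root of $p$, and $\Theta(t)\to-\log D$ as $t\to\infty$. So, if $p(m)\ne0$, there is a first point $\rho>m$ with $\Theta(\rho)=0$.

**Theorem 2.6.** *Let $F$ be given by (1.4), suppose that $p(m)\ne0$, and let $R>0$ satisfy $m\le R^2<\rho$.*

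(i) *Suppose that $p(m)<0$. There are constants $C_0$ and $\theta\in(0,1)$, depending only on $\xi$, such that the following holds w.o.p. for each $\varepsilon>0$. The sequence (1.2) converges to a solution $x^*$ of (1.1), this is the only solution in $\overline{B(0;R)}$, and for all $j\ge0$,*

$$\|x^*-x_j\|\le C_0\theta^{2^j},\qquad \Big|\|x^*-x_j\|^2-(r_1-t_j)\Big|\le\varepsilon. \tag{2.13}$$

(ii) *Suppose that $p(m)>0$. Then w.o.p. (1.1) has no solution in $\overline{B(0;R)}$. For each $R'$, we have $\|x_{\nu+1}\|>R'$ w.o.p.*

**Proof.** Apply Lemma 2.3 with $n=1$ and $\Phi(x)=\phi(x)$, so that $J(q)=\ell(q/\xi(q))$. By Lemma 2.2(iii), we may take $\kappa(q)=\frac12\Lambda_{\xi'(q)}(0)+\varepsilon$ with $\varepsilon$ as small as we wish. Thus, for each compact set on which $\Theta>0$, w.o.p. no solution has $\|x\|^2$ in that set. Together with Theorem 2.5, this proves (ii).

Now let $p(m)<0$, and take $K$ from Lemma 2.2 for the radius $\sqrt m+1$. We use Kantorovich's theorem [15] in the following form. Suppose that

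$$\|F'(y)^{-1}\|\le\beta,\qquad \|F'(y)^{-1}F(y)\|\le\alpha,\qquad \alpha\beta K\le\tfrac14,$$

and that $\|F''\|\le K$ on $\overline{B(y;2\alpha)}$. Then Newton's method from $y$ converges to a solution $x^*$, its $j$th error is at most $4\alpha\,2^{-2^j}$, and $\|F'(x^*)^{-1}\|\le2\beta$.

By Theorem 2.5, the first two bounds hold w.o.p. at $y=x_n$, with $\beta=2C^n$ and $\alpha=2\beta\sqrt{p(t_n)}$. Since $r_1$ is a simple root, $p(t_n)$ decreases doubly exponentially. We can therefore fix $n$ so that $\alpha\beta K\le1/4$ and $2\alpha\le1$. This proves convergence and the first estimate in (2.13).

For the second estimate, choose $n'$ so large that $C_0\theta^{2^{n'}}$ and $r_1-t_{n'}$ are sufficiently small. For $j\ge n'$ both terms in the estimate are small. For $j<n'$, replace $x^*$ by $x_{n'}$ and use (2.11), which makes $\|x_{n'}-x_j\|^2$ arbitrarily close to $t_{n'}-t_j$.

It remains to prove uniqueness. Fix $m'\in(r_1,m)$. By the first paragraph, w.o.p. every solution in $\overline{B(0;R)}$ has squared norm at most $m'$. If $y\ne x^*$ is such a solution, Taylor's formula at $x^*$ gives $\|y-x^*\|\ge\delta:=1/(\beta K)$. If $\xi$ is even, then $T$ is even, so we also have

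$$\delta\le\|T(x^*)-T(-y)\|\le K\|x^*+y\|.$$

Let $\mathcal K$ consist of the Gram matrices of pairs $(x,y)$ with $\|x\|^2,\|y\|^2\le m'$ and $\|x-y\|\ge\delta$. If $\xi$ is even, require also that $\|x+y\|\ge\delta/K$. Take $\Phi=(\phi(x),\phi(y))$, so that $\Sigma_{ij}=\xi(Q_{ij})$.

The two columns of $\Phi$ have the same nonzero constant component, so they are dependent only if they are equal. This requires $y=x$, or $y=-x$ with $\xi$ even. Hence $\Sigma$ is positive definite on $\mathcal K$.

If $J(Q)=0$, every entry of $Q$ is a fixed point of $\xi$ in $[-m',m']$. As $|\xi'|<1$ there, every entry equals $r_1$, and then $x=y$. Consequently $\inf_{\mathcal K}J>0$. By Lemma 2.2(iii), for any $\kappa>0$ we have w.o.p. $\Delta=|\det F'(x)\det F'(y)|\le e^{\kappa d}$ for all these pairs. Lemma 2.3 now excludes them w.o.p. □

We finally compare Newton's method with other methods. An *algorithm with $n$ rounds* knows $\xi$ and $d$ and may use a random seed independent of $F$. In each round it chooses a set of points and receives $F$ and $F'$ at them. After $n$ rounds it returns a point. The choices and the output are arbitrary measurable functions of the seed and the earlier answers. Newton's method obtains $x_n$ in $n$ rounds with one point in each. We set $x^*=0$ on the event that (1.2) does not converge.

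**Theorem 2.7.** *Let $F$ be given by (1.4), with $p(m)<0$. Fix $n\ge0$ and $\varepsilon>0$. The output $y$ of any algorithm with $n$ rounds and $o(d)$ points per round satisfies, w.o.p.,*

$$\|y-x^*\|^2\ge r_1-t_n-\varepsilon .$$

**Proof.** Let $l_d\ge1$, with $l_d=o(d)$, bound the total number of points. Let $V_j$ be the span of the points used in the first $j$ rounds. For a subspace $V$, let $H(V)\subset H$ be spanned by the tensor products that have all but at most one factor in $V$. It contains $\phi(z)$ and the range of $\phi'(z)$ for every $z\in V$.

Let $\mathcal F_j$ be generated by the seed and the restrictions of $W$ to $H(V_1),\dots,H(V_j)$. It contains the answers from the first $j$ rounds, so $V_{j+1}$ is $\mathcal F_j$-measurable. The spaces $H(V_j)$ increase. By induction on $j\ge1$, conditionally on $\mathcal F_j$ the restriction of $W$ to $H(V_j)^\perp$ retains its original Gaussian law.

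We prove the following statement for $0\le j\le n$.

$(\mathrm S_j)$ *For every $\varepsilon>0$ and every $\mathcal F_j$-measurable subspace $U$ with $\dim U\le l_d$, we have $\operatorname{dist}(x^*,U)^2\ge r_1-t_j-\varepsilon$ w.o.p.*

The theorem follows from $(\mathrm S_n)$, with $U$ spanned by $y$. Statement $(\mathrm S_0)$ follows from (2.13), since $x^*$ is independent of the seed and has a rotation-invariant law.

Assume $(\mathrm S_j)$. Put $V=V_{j+1}$, $l=\dim V$ and $\sigma=r_1-t_{j+1}-\varepsilon$. We may assume that $\sigma>0$. Write $x=z+w$ with $z\in V$ and $w\perp V$, and put $q=\|x\|^2$ and $s=\|z\|^2$. By $(\mathrm S_j)$, (2.13) and Lemma 2.2(iii), for each $\delta>0$ the point $x=x^*$ satisfies w.o.p.

$$|q-r_1|\le\delta,\qquad s\le t_j+2\delta,\qquad |\det F'(x)|\le e^{\delta d}. \tag{2.14}$$

The map $\mathcal N$ increases on $[0,r_1]$, because $\mathcal N'=pp''/p'^2\ge0$ there. Choose $\delta_0$ so that, for $\delta\le\delta_0$, the values of $s$ in (2.14) stay a fixed distance below those of $q$ and satisfy

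$$r_1-\mathcal N(s)\ge\sigma+\varepsilon/2. \tag{2.15}$$

Condition on $\mathcal F_{j+1}$. The projection of $\phi(x)$ on $H(V)$ is $\phi(z)+\phi'(z)w$. Hence $F(x)$ is Gaussian with mean $F(z)+F'(z)w$ and covariance $\tau I/d$, where

$$\tau=\tau(q,s)=\xi(q)-\xi(s)-\xi'(s)(q-s).$$

In the range (2.14), $\tau$ is bounded away from zero. Put $\bar\tau=\tau(r_1+\delta,s)$ and $v=\xi'(s)$. Then

$$\tau\le\bar\tau\le(1+C\delta)\tau,\qquad \bar\tau\ge\tau(r_1,s)=(1-v)(r_1-\mathcal N(s)). \tag{2.16}$$

Fix an $\mathcal F_{j+1}$-measurable point $y$. Let $\mathcal E$ be the conditional expected number of solutions that satisfy (2.14) and $\|x-y\|^2\le\sigma$. By (D) and (2.16),

$$\mathcal E\le e^{C\delta d}\iint\Big(\frac d{2\pi\bar\tau}\Big)^{d/2}\exp\Big(-\frac d{2\bar\tau}\|F(z)+F'(z)w\|^2\Big)\,dw\,dz,$$

where the integral is over $s\le t_j+2\delta$ and $\|w-P_{V^\perp}y\|^2\le\sigma$.

For $\eta>0$, multiply the integrand by

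$$\exp\Big(\frac{d\eta}{2\bar\tau}\big(\sigma-\|w-P_{V^\perp}y\|^2\big)\Big),$$

which is at least one on this region, and extend the inner integral to $V^\perp$. Writing $M_z=F'(z)|_{V^\perp}$, we get

$$\mathcal E\le e^{C\delta d}\int\Big(\frac d{2\pi\bar\tau}\Big)^{l/2}e^{d\eta\sigma/(2\bar\tau)}\det(M_z^TM_z+\eta I)^{-1/2}\,dz. \tag{2.17}$$

The bounds on $F'(z)$ in Lemma 2.2(i) and (ii), restricted to $z\in V$ with $\|z\|^2\le r_1$, define an $\mathcal F_{j+1}$-measurable event that holds w.o.p. On this event, deleting $l=o(d)$ rows and columns of $F'(z)^TF'(z)+\eta I$ changes its logarithmic determinant by $O(l)$. Since $\Lambda_v(0)=0$, for large $d$ we have

$$\frac1d\log\det(M_z^TM_z+\eta I)\ge\Lambda_v(\eta)-\delta\ge\eta S_v(\eta)-\delta .$$

The factor $(d/(2\pi\bar\tau))^{l/2}$, integrated over a bounded ball of $V$, contributes at most $(Cd/l)^{l/2}=e^{o(d)}$, or $1$ if $l=0$. Therefore (2.17) gives

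$$\frac1d\log\mathcal E\le\frac\eta2\sup_s\Big(\frac\sigma{\bar\tau}-S_v(\eta)\Big)+C\delta+o(1).$$

By (2.15) and (2.16),

$$\frac\sigma{\bar\tau}\le\frac{\sigma}{\sigma+\varepsilon/2}\cdot\frac1{1-v}.$$

On the other hand, $S_v(\eta)\to1/(1-v)$ uniformly for $v\le\xi'(r_1)<1$. We can thus choose $\eta$, independently of $\delta$, so that the supremum is at most a negative constant. Choosing $\delta$ small then gives $\mathcal E\le e^{-cd}$, uniformly in $y$.

Finally, let $U$ be as in $(\mathrm S_{j+1})$. The set $U\cap\overline{B(0;\sqrt m)}$ has a $\sqrt\varepsilon$-net with $e^{o(d)}$ points. By a conditional union bound, w.o.p. $\|x^*-y\|^2>\sigma$ for every point $y$ of the net. Since $\|x^*\|^2\le m$ w.o.p., Pythagoras' theorem gives

$$\operatorname{dist}(x^*,U)^2\ge\sigma-\varepsilon=r_1-t_{j+1}-2\varepsilon.$$

This proves $(\mathrm S_{j+1})$. □

## 3. Illustrative examples and concluding remarks

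We compare Theorem 2.6 with the deterministic theorems, applied in the Euclidean norm. For $D\le3$, put

$$a=\sqrt{c_0},\qquad b=2\sqrt{c_2},\qquad k=6\sqrt{c_3}.$$

These are the root mean square lengths of $F(0)$, $F''(0)u^2$ and $F'''(0)u^3$ for a fixed unit vector $u$. Then

$$p(t)=a^2-t+\frac{b^2}4t^2+\frac{k^2}{36}t^3,$$

which is (1.3) with its positive coefficients squared. Substitution in the root condition of [13] shows that $p(m)<0$ is equivalent to

$$9a^2b^6+3a^4k^4+18a^2b^2k^2<9b^4+16k^2. \tag{3.1}$$

Under (3.1), Newton's method converges w.o.p. Under the reverse strict inequality, Theorem 2.6(ii) applies.

For a cubic majorant, Theorem 2.4 of [13] bounds $r_1-t_n$ from above and below. In the deterministic theory, only the upper bound carries over to the error of $x_n$. By (2.13), both bounds now apply to the limiting squared error. By Theorem 2.7, the lower one applies to every algorithm considered there.

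**Example 3.1.** Let $k=0$. Condition (3.1) is $ab<1$.

On $u^\perp$, the matrix $F''(0)(u,\cdot)$ has independent $N(0,2c_2/d)$ entries, so its norm tends to $\sqrt2\,b$. The theorems of Kantorovich and Gutiérrez both require $\|F(0)\|\,\|F''(0)\|\le1/2$. Their hypotheses therefore fail, with probability tending to one, whenever $ab>1/(2\sqrt2)=0.353\ldots$

For $a=4/5$ and $b=1$, the roots of $p$ are $4/5$ and $16/5$, and

$$r_1-t_n=\frac{12}{5\,(4^{2^n}-1)}.$$

Table 1 lists the limiting errors given by this formula.

*Table 1. Limits in probability as $d\to\infty$, for $a=4/5$, $b=1$, $k=0$.*

| $n$ | $\lim\lVert x^*-x_n\rVert$ |
|---|---|
| 0 | 0.8944 |
| 1 | 0.4000 |
| 2 | 0.09701 |
| 3 | 0.006052 |
| 4 | 0.00002364 |

For $a=1.1$ and $b=1$, we have $m=2$, $t_1=1.21$ and $t_2=2.136\ldots$, so $\nu=2$. The first two iterates remain bounded, while $\|x_3\|\to\infty$ in probability.

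**Example 3.2.** Let $b=0$. Condition (3.1) is $a^2k<4/\sqrt3$.

On $u^\perp$, the matrix $F'''(0)(u,u,\cdot)$ has independent $N(0,12c_3/d)$ entries. So the Lipschitz constant of $F''$ at $0$ is at least $2k/\sqrt3-o(1)$. The hypothesis of [13] therefore fails, with probability tending to one, when $a^2k>4/(3\sqrt3)$. This value is one third of the true threshold.

Theorems 2.6 and 2.7 also determine the number of rounds needed for a given accuracy. Suppose that $p(m)<0$, and fix $\varepsilon>0$ such that $\varepsilon^2$ is none of the numbers $r_1-t_n$. Let $n$ be the first index with $r_1-t_n<\varepsilon^2$. Newton's method reaches error $\varepsilon$ in $n$ rounds w.o.p., and every algorithm with fewer rounds of $o(d)$ points fails w.o.p. The bound $o(d)$ cannot in general be replaced by $O(d)$, because one round of $d+1$ evaluations determines a quadratic system.

These results concern a distribution of systems, and they do not certify an individual system as the deterministic theorems do. Three questions remain open.

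* When $p(m)=0$, Theorem 2.5 describes any fixed number of iterates but does not decide convergence.
* When $p(m)>0$, we do not describe the iteration after it has escaped, and we do not exclude its eventual convergence to a distant solution.
* The proofs use Gaussian conditioning throughout. We do not know whether the same law holds for other independent coefficients, such as random signs.

## References

[1] D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, in: *Proc. 49th IEEE Symp. on Foundations of Computer Science* (2008) 793–802.

[2] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.* **178** (2019) 327–360.

[3] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, Hoboken, 2009).

[4] Z.D. Bai and Y.Q. Yin, Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang, *Probab. Theory Related Fields* **73** (1986) 555–569.

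[5] M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Trans. Inform. Theory* **57** (2011) 764–785.

[6] S. Belga Fedeli, Y.V. Fyodorov and J.R. Ipsen, Nonlinearity-generated resilience in large complex systems, *Phys. Rev. E* **103** (2021) 022201; arXiv:2008.04622.

[7] F. Benning and L. Döring, Gradient span algorithms make predictable progress in high dimension, *J. Mach. Learn. Res.* **27** (2026); arXiv:2410.09973.

[8] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation* (Springer, New York, 1998).

[9] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Comm. Math. Phys.* **325** (2014) 333–366.

[10] M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, in: *Proc. 33rd Conf. on Learning Theory* (2020).

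[11] R.B. Dozier and J.W. Silverstein, On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices, *J. Multivariate Anal.* **98** (2007) 678–694.

[12] J. Esparza, S. Kiefer and M. Luttenberger, Newtonian program analysis, *J. ACM* **57** (2010), Article 33.

[13] J.M. Gutiérrez, A new semilocal convergence theorem for Newton's method, *J. Comput. Appl. Math.* **79** (1997) 131–145.

[14] Z. Huang, A note on the Kantorovich theorem for Newton iteration, *J. Comput. Appl. Math.* **47** (1993) 211–217.

[15] L.V. Kantorovich and G.P. Akilov, *Functional Analysis* (Pergamon, Oxford, 1982).

[16] M. Ledoux, *The Concentration of Measure Phenomenon* (Amer. Math. Soc., Providence, 2001).

[17] A. Montanari and E. Subag, Solving systems of random equations via first and second-order optimization algorithms, arXiv:2306.13326.

[18] A. Montanari and E. Subag, Tight Lipschitz hardness for solving random polynomial equations, arXiv:2611.28390.

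[19] R.J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, New York, 1982).

[20] X. Wang, Convergence of Newton's method and inverse function theorem in Banach space, *Math. Comp.* **68** (1999) 169–186.
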